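# HOW MUCH ROUTER DO YOU NEED? THE PRICE OF MODEL SELECTION WHEN TASKS CAN BE REPEATED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that chooses a compute setting for each task does not know in advance whether it needs a fixed default or an elaborate selector. With one rollout per task, no learner attains the best rate in both cases: optimal model selection is impossible in contextual bandits. We show that independent repeats remove this obstruction, even when every repeat is charged for the success it forgoes. With $K$ settings, $T$ tasks, an expected budget of $B\le T$ repeats, and any chosen $\kappa\in(0,1]$, one learner has expected regret at most

$$(1+\kappa)\,\mathbb E\,\mathrm{Reg}(\pi)+O\Big(\sqrt{KT\,d(\pi)/\kappa}+T\sqrt{K/B}\Big)$$

simultaneously for every selector $\pi$ in a countable family. Here $d(\pi)$ is a description length, and regret is measured against each task's best setting. Tasks may be adversarial, and no logarithmic factors are hidden. When $B=T$ and some selector is optimal, this matches, up to a constant, the rate of exponential weights tuned with knowledge of $d(\pi)$.

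The overhead $T\sqrt{K/B}$ is optimal up to constants for $K\le B\le cT/\log T$, with $c>0$ a small constant. We also treat designs with at most $r$ rollouts per task, for fixed $K$. If one of the candidate probability models is correct, the optimal overhead is $\Theta(T(Br)^{-1/4})$ for $2\le r\le B^{1/3}$. If only a selector is correct, it is $T/\sqrt r$ up to logarithmic factors for $r\le B$.

## 1 INTRODUCTION

A robot receives a stream of tasks and can run each one at several solver depths. Perhaps one depth is best everywhere, and every trial of another wastes some success. Perhaps the best depth depends on the task in a way that takes thousands of trials to learn. The first case calls for little exploration and the second for a great deal. Early on, their success rates can look identical.

*Repeat Before You Route* (Anonymous, 2026) proposes to repeat tasks and measure the opportunity for selection before fitting a selector. It gives an estimator and a ceiling on the opportunity. It leaves open whether this measurement is worth its cost. Repeats are rollouts too, and many of them use inferior settings. Does a system that pays for them end up ahead?

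Without repeats, there is a known barrier. Foster et al. (2020) asked for a contextual bandit algorithm that competes with every class in a nested sequence, each at its own optimal rate. Marinov & Zimmert (2021) proved that none exists, even for independent, identically distributed (i.i.d.) tasks.

We show that repeats overcome this barrier because they let a learner measure its own regret. The measurement has to be cheap. Estimating the best achievable success rate to accuracy $\varepsilon$ takes at least order $1/\varepsilon^2$ rollouts. If each loses a constant amount, balancing that loss against $T\varepsilon$ gives $T^{2/3}$. Our procedure detects an average regret of order $\varepsilon$ while losing only $O(K/\varepsilon)$.

Our main contributions are:

1. **Model selection with repeats.** A short randomized probe tells a learner when to explore more. It yields the bound in the abstract for any countable selector family, without a guarantee of computational efficiency. On i.i.d. tasks, the same probe combines any $m$ learning algorithms, with regret $O(m)$ times the sum of the best one's regret and $T\sqrt{K/B}$.
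2. **A matching lower bound on the repeat budget.** The overhead $T\sqrt{K/B}$ is necessary for $K\le B\le cT/\log T$. For two settings, the factor $\kappa^{-1/2}$ is necessary even with unlimited repeats.
3. **A separation for shallow repeats.** For fixed $K$, two rollouts per task reduce the optimal overhead from order $T$ to order $T^{3/4}$ when some candidate probability model is correct. When only a selector is correct, every fixed number of rollouts per task leaves it linear in $T$.

Section 3 gives the method and its guarantees, and Section 4 the lower bounds. The appendices contain the proofs.

## 2 RELATED WORK

**Model selection in contextual bandits.** EXP4 has regret $O(\sqrt{KT\log|\Pi|})$ against a known class $\Pi$ (Auer et al., 2002). Methods that combine bandit algorithms lose more than a constant factor when the best algorithm's regret is unknown (Agarwal et al., 2017; Pacchiano et al., 2020). Marinov & Zimmert (2021) describe the trade-off for finite classes. Positive results use additional structure, such as linear models with diverse features (Foster et al., 2019; Chatterji et al., 2020) or conditions on the misspecified classes (Krishnamurthy et al., 2021). We change the access to tasks, and our main theorem needs no such structure.

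**Knowing the optimal value.** Lee et al. (2021) show that knowing the optimal value, or estimating it quickly, improves model selection. Kong et al. (2020) estimate that value in linear models. Giles & Goda (2019) estimate expected maxima by multilevel sampling, and Lee & Valiant (2021) study adaptive sampling from populations of coins. These estimators economize on samples, while our probe must also economize on regret. It combines Levin's (1987) allocation of work across scales with sequential abandonment of poor arms, as in Chandrasekaran & Karp (2014).

**Products of repeated outcomes.** Independent outcomes on one input give an unbiased estimate of a squared probability difference (Anonymous, 2026). Johnson et al. (2024) use pairs of outcomes to quantify model error. Our method for shallow repeats uses the repeat-product estimator to tune SquareCB (Foster & Rakhlin, 2020).

## 3 A REPEAT-BASED METHOD FOR CHOOSING HOW MUCH TO EXPLORE

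**What the learner observes.** There are $K$ settings and $T$ tasks, with $2\le K\le T$ known. At step $t$, the environment chooses features $x_t$ and success probabilities $p_t\in[0,1]^K$, possibly as a function of the past. The learner sees $x_t$ and makes one rollout. Before moving on, it may make further rollouts on this task, choosing settings adaptively. We call these *repeats*. Given everything before it, a rollout of setting $a$ succeeds with probability $p_{t,a}$.

A learner has *budget* $B$ if its expected number of repeats is at most $B$ in every environment. It has *depth* $r$ if it never makes more than $r$ rollouts on one task.

**Learning objective.** Let $p_t^*=\max_a p_{t,a}$. A selector $\pi$ maps features to settings. Define

$$\mathrm{Reg}=\sum_{t}\ \sum_{\text{rollouts of }a\text{ on task }t}(p_t^*-p_{t,a}),\qquad \mathrm{Reg}(\pi)=\sum_t\big(p_t^*-p_{t,\pi(x_t)}\big).$$

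The learner pays for every rollout, while the selector pays once per task. On a uniformly sampled panel, the best fixed setting has expected regret $T\Gamma$, where $\Gamma$ is the selection opportunity of Anonymous (2026).

A *family* is a countable set of selectors with description lengths $d(\pi)\ge1$ satisfying $\sum_\pi e^{-d(\pi)}\le1$. Families of probability models $f:x\mapsto f(x)\in[0,1]^K$ are defined in the same way. Throughout, $C$, $c$ and $\lesssim$ involve only positive absolute constants.

### 3.1 PROBE A TASK AT A RANDOM SCALE

Suppose the learner has just used setting $b$ on a task, with unknown gap $g=p^*-p_b$. Fix a resolution $\varepsilon\in\{1/2,1/4,\dots\}$. The *probe* works as follows.

1. Choose each scale $\gamma\in\{1/2,1/4,\dots,\varepsilon\}$ with probability $\gamma$. With the remaining probability, do nothing.
2. Allow $N_\gamma=\lceil C_1K\gamma^{-2}(\gamma/\varepsilon)^{3/4}\rceil$ pairs of rollouts in total, where $C_1$ is a large absolute constant.
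3. Take the settings $a\ne b$ in turn. Run pairs consisting of one rollout of $a$ and one of $b$. Let $S_\ell$ be the successes of $a$ minus those of $b$ after $\ell$ such pairs. Drop $a$ as soon as
$$S_\ell\le\gamma\ell-6(\ell/\gamma)^{1/3}.$$
4. Raise an *alarm* if the allowance runs out before every setting is dropped.

**Lemma 1 (Measuring regret cheaply).** *There is an absolute constant $C_0\ge1$ such that the probe uses at most $C_0K/\varepsilon^2$ rollouts and satisfies*

$$\frac g8-\varepsilon\le\mathbb P(\text{alarm})\le4g+\varepsilon,$$

$$\mathbb E[\text{rollouts}]\le\frac{C_0K}{\varepsilon},\qquad \mathbb E[\text{regret}]\le C_0K\Big(1+\frac g\varepsilon\Big).$$

Two features avoid logarithmic losses. The alarm concerns the total running time, so no union bound over settings is needed. The curved boundary makes the cost of an inferior setting summable over all scales.

### 3.2 LET ALARMS SET THE EXPLORATION RATE

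The learner probes each task with probability $1/(20T\varepsilon)$. An alarm then becomes likely once it has accumulated regret of order $T\varepsilon$. Between alarms it runs EXP4 with learning rate $\kappa\varepsilon/K$. After an alarm it doubles $\varepsilon$ and restarts. Exploration therefore stays proportional to the regret that has been detected.

**Theorem 1 (Model selection with repeats).** *Let $1\le B\le T$.*

*(a) For every family of selectors and every $\kappa\in(0,1]$, there is a learner with budget $B$ and depth at most $B$ such that, in every environment and for every $\pi$ in the family,*

$$\boxed{\ \mathbb E\,\mathrm{Reg}\le(1+\kappa)\,\mathbb E\,\mathrm{Reg}(\pi)+C\sqrt{\frac{KT\,d(\pi)}{\kappa}}+CT\sqrt{\frac KB}.\ }$$

*(b) Given any $m$ learners that use no repeats, there is a learner with budget $B$ and depth at most $B$ that uses them as black boxes and, on i.i.d. tasks, satisfies*

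$$\mathbb E\,\mathrm{Reg}\le Cm\Big(R^*+T\sqrt{K/B}\Big).$$

*Here $R^*$ is the smallest expected regret that one of the $m$ learners would have on its own. It need not be known.*

For finite classes $\Pi_1\subset\Pi_2\subset\cdots$, give a selector that first appears in $\Pi_j$ the length $1+\log|\Pi_j|+2\log j$. Take $B=T$ and $\kappa=1$. Whenever $\Pi_j$ contains a selector that is optimal on every task, the regret is

$$O\Big(\sqrt{KT(1+\log|\Pi_j|+\log j)}\Big).$$

The assumption of an optimal selector can be dropped if selectors are scored on the same rollouts as the learner.

**Corollary 1.** *For every family, there is a learner with budget $2T$ such that, in every environment and for every $\pi$ in the family,*

$$\mathbb E\sum_t\ \sum_{\text{rollouts of }a\text{ on task }t}\big(p_{t,\pi(x_t)}-p_{t,a}\big)\le C\sqrt{KT\,d(\pi)}.$$

This has the form that Foster et al. (2020) asked for. It gives the learner credit for doing well on repeats, so we use the stricter accounting everywhere else.

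### 3.3 USE SHALLOW REPEATS TO AUDIT A PROBABILITY MODEL

The learner of Theorem 1 probes only $O(\sqrt{B/K})$ tasks in expectation, and it repeats some of them many times. Evaluation panels usually repeat many tasks a few times. Such repeats are useful when the learner predicts success probabilities.

Consider any online predictor that outputs $f_t\in[0,1]^K$ after seeing $x_t$. It is then told the setting $a_t$ and the outcome of the task's first rollout. Its expected cumulative error is

$$\mathcal E=\mathbb E\sum_t(f_{t,a_t}-p_{t,a_t})^2.$$

**Theorem 2 (Shallow repeats).** *Let $r\ge2$ and $r^3\le B\le T$. For every online predictor, there is a learner with budget $B$ and depth $r$ that does not know $\mathcal E$ and satisfies, in every environment,*

$$\mathbb E\,\mathrm{Reg}\le C\sqrt{KT\mathcal E}+C\,\frac{T\sqrt K}{(Br)^{1/4}}.$$

*Apart from the predictor, it uses $O(K+r)$ operations per task.*

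For a family of probability models, exponential weighting has squared-loss regret at most $2d(f)$ against each $f$ (Cesa-Bianchi & Lugosi, 2006, Chapter 3). Hence $\mathcal E\le2d(f)$ whenever $p_t=f(x_t)$ for all $t$. At most two rollouts per task then give regret $O(\sqrt{KT\,d(f)}+\sqrt K\,T^{3/4})$.

## 4 HOW MANY REPEATS ARE NECESSARY?

Fix $A\ge1$. A learner has *overhead* $H\ge0$ on a family of selectors if

$$\mathbb E\,\mathrm{Reg}\le A\sqrt{KT\,d(\pi)}+H$$

in every i.i.d. environment in which a member $\pi$ is optimal on every task. For a family of probability models, we require this, with $d(f)$, only when $p_t=f(x_t)$ for a member $f$. Lower bounds for models therefore also apply to the selectors that maximize them.

**Theorem 3 (The price of model selection).** *For every $A\ge1$ there is $c_A>0$ with the following property. In each case below, there is a finite family on which every learner's overhead satisfies*

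$$H+\sqrt{KT\log T}\ \ge\ c_AX.$$

*(a) For probability models, budget $B\ge0$ and any depth, $X=T\min\{1,\sqrt{K/B}\}$.*

*(b) For probability models, budget $B$ and depth $r\le B$, $X=T(Br)^{-1/4}$.*

*(c) For selectors, depth $r$ and any budget, $X=T\big/\big(\sqrt r\,\min\{r,\log T\}^6\big)$.*

Table 1 combines the bounds. The upper bound in its last row is Theorem 1 with budget $r$.

**Table 1:** Smallest overhead achievable for all families, with $A$ a sufficiently large constant, $B\le T$, and $T$ large.

| Design | What is correct | Overhead | Range |
|---|---|---|---|
| No repeats | Model or selector | $\Theta(T)$ | $K$ fixed |
| Budget $B$, any depth | Model or selector | $\Theta(T\sqrt{K/B})$ | $K\le B\le cT/\log T$ |
| Budget $B$, depth $r$ | Model | $\Theta(T(Br)^{-1/4})$ | $K$ fixed, $2\le r\le B^{1/3}$ |
| Budget $B$, depth $r$ | Selector | $T/\sqrt r$, up to powers of $\log T$ | $K$ fixed, $r\le B$ |

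The last two rows differ because squared prediction error is a polynomial in the success probabilities, so more tasks estimate it more precisely. A selector's regret involves a maximum, which boundedly many repeats do not identify.

**Proposition 1 (The factor $1+\kappa$ has a price).** *Let $K=2$ and $\kappa\in(0,1]$. For all sufficiently large $T$, there is a finite family with the following property. Suppose a learner with any budget satisfies, for some $A\ge1$,*

$$\mathbb E\,\mathrm{Reg}\le(1+\kappa)\,\mathbb E\,\mathrm{Reg}(\pi)+A\sqrt{KT\,d(\pi)}$$

*for every member $\pi$ and every i.i.d. environment. Then $A\ge c/\sqrt\kappa$.*

## 5 CONCLUSION

Repeating a task reveals whether a better setting exists, without requiring a rule that predicts it. With one repeat per task on average, this suffices to adapt to the complexity of an optimal selector at a constant-factor cost. A fixed number of rollouts per task gives sublinear overhead for probability models, but not for general selectors.

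The results concern expected regret, a known horizon, independent repeats, and settings chosen before each rollout. For bounded depth, we have not determined the dependence on $K$, the logarithmic factors for selectors, or the rate for models when $r>B^{1/3}$.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A–D prove all new results. Beyond textbook probability inequalities, we use three published bounds, each stated where it is applied.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently reviewed.

## A WHY THE PROBE MEASURES REGRET

Write $\delta_a=p_a-p_b$. For a fixed scale $\gamma$, let $\tau_a\le\infty$ be the number of pairs after which $a$ would be dropped if the allowance were unlimited. An alarm occurs exactly when $\sum_{a\ne b}\tau_a>N_\gamma$. The increments of $S_\ell$ are independent, lie in $[-1,1]$, and have mean $\delta_a$ and variance at most $1/2$.

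**A better setting often survives.** Suppose $\delta_a\ge2\gamma$. Dropping $a$ at time $\ell$ requires

$$S_\ell-\delta_a\ell\le-\gamma\ell-6(\ell/\gamma)^{1/3}.$$

Put $z=2^i\gamma^2$. By Kolmogorov's maximal inequality, the probability that this happens for some $\ell\in[2^i,2^{i+1})$ is at most

$$\frac{z}{(z+6z^{1/3})^2}\le\min\Big\{\frac1z,\frac{z^{1/3}}{36}\Big\}.$$

The two terms in the minimum agree at $z=6^{3/2}$. Summing the geometric series on each side gives

$$\mathbb P(\tau_a<\infty)\le6^{-3/2}\Big(2+\frac1{1-2^{-1/3}}\Big)<\frac12.\tag{1}$$

**Other settings leave quickly.** Suppose $\delta_a\le\gamma/2$, and put $u=\gamma-\delta_a\in[\gamma/2,3/2]$. For $\ell\ge\ell_0=(12/u)^{3/2}\gamma^{-1/2}$, we have $6(\ell/\gamma)^{1/3}\le u\ell/2$. Hoeffding's inequality then gives

$$\mathbb P(\tau_a>\ell)\le\mathbb P(S_\ell-\delta_a\ell>u\ell/2)\le e^{-u^2\ell/8}.$$

Since $1+u^{-2}\lesssim\ell_0$, summing this tail yields

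$$(\mathbb E\tau_a^2)^{1/2}\lesssim(\gamma-\delta_a)^{-3/2}\gamma^{-1/2}\lesssim\gamma^{-2}.\tag{2}$$

**Alarm probability.** If $g\ge2\varepsilon$, some available scale lies in $(g/4,g/2]$. Applying (1) to a best setting at this scale gives $\mathbb P(\text{alarm})\ge g/8$. If $g<2\varepsilon$, the claimed lower bound is negative.

For the upper bound, the scales $\gamma<2g$ have total probability at most $4g$. At every other scale, (2) applies to all settings. Minkowski's and Markov's inequalities give

$$\mathbb P(\text{alarm}\mid\gamma)\le\frac{C(K\gamma^{-2})^2}{N_\gamma^2}\le\frac C{C_1^2}\Big(\frac\varepsilon\gamma\Big)^{3/2}.$$

Since $\sum_\gamma\gamma(\varepsilon/\gamma)^{3/2}\le4\varepsilon$, these scales contribute at most $\varepsilon$ when $C_1$ is large enough.

**Rollouts.** We have $N_\gamma\lesssim K/\varepsilon^2$ and

$$\sum_\gamma\gamma N_\gamma\lesssim K\varepsilon^{-3/4}\sum_\gamma\gamma^{-1/4}\lesssim K/\varepsilon.$$

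**Regret.** A rollout of $a$ costs $g-\delta_a\le g+(-\delta_a)_+$. The terms $g$ contribute $O(gK/\varepsilon)$ in expectation. By (2), a setting with $\delta_a=-\Delta<0$ contributes at most a constant times

$$\sum_\gamma\frac{\Delta\,\gamma^{1/2}}{(\gamma+\Delta)^{3/2}}\le\sum_\gamma\min\Big\{\sqrt{\frac\gamma\Delta},\frac\Delta\gamma\Big\}\lesssim1$$

in addition. Summing over settings proves Lemma 1. □

## B COMPLETE PROOF OF THE MODEL-SELECTION BOUND

### B.1 PHASES AND THE COST OF PROBING

Let $\varepsilon_0$ be the smallest number in $\{1,1/2,1/4,\dots\}$ that is at least $\min\{1,\sqrt{2C_0K/B}\}$. Define

$$\varepsilon_k=2^k\varepsilon_0,\qquad R_k=T\varepsilon_k,\qquad\varphi_k=\frac1{20R_k}.$$

Then $\sqrt{KT}\le R_0\lesssim T\sqrt{K/B}$.

In phase $k$, a base learner chooses the first rollout on each task. With probability $\varphi_k$, we then run the probe at resolution $\varepsilon_k$, with $b$ the setting just used. An alarm ends the phase. The phase with $\varepsilon_k=1$ is terminal and uses no probes.

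Let $s_k$ be the probability of reaching phase $k$, and put $y_k=R_ks_k$. Let $n_k$ be the expected number of tasks in phase $k$, and $G_k$ the expected regret of their first rollouts. Then $\sum_kn_k=T$ and $\varepsilon_kn_k\le y_k$.

A nonterminal phase contains at most one alarm, so its expected number of alarms is $s_{k+1}$. Lemma 1 gives

$$\frac{G_k}8-y_k\le20R_ks_{k+1}\le4G_k+y_k.$$

Using $s_{k+1}\le s_k$ and $R_{k+1}=2R_k$, we obtain

$$G_k\le168\,y_k,\qquad y_{k+1}\le\frac{4G_k+y_k}{10}.\tag{3}$$

The first inequality also holds in the terminal phase, where $G_k\le n_k\le y_k$.

If any probes are used, then $\varepsilon_0^2\ge2C_0K/B$. The depth is then at most $1+B/2\le B$, and the expected number of repeats is at most

$$\sum_k\varphi_kn_k\frac{C_0K}{\varepsilon_k}\le\frac{C_0K}{20\varepsilon_0^2}\le B.$$

By (3), $G_k/\varepsilon_k\le168T$. The expected regret of all probes is therefore at most

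$$\sum_k\varphi_kC_0K\Big(n_k+\frac{G_k}{\varepsilon_k}\Big)\lesssim\sum_k\frac K{\varepsilon_k}\lesssim\frac{KT}{R_0}\le R_0.\tag{4}$$

### B.2 SELECTOR FAMILIES

In phase $k$, run EXP4 from the initial weights $e^{-d(\pi)}$ with rate $\eta=\kappa\varepsilon_k/K$. It draws $a_t$ from $q_t$, where $q_{t,a}$ is the fraction of weight on selectors that choose $a$ at $x_t$. After the outcome $Y_t$, it sets

$$\hat\ell_{t,a}=(1-Y_t)\mathbf 1\{a=a_t\}/q_{t,a_t}$$

and multiplies the weight of each $\pi$ by $\exp(-\eta\hat\ell_{t,\pi(x_t)})$.

The total weight starts at no more than one and always exceeds or equals the weight of $\pi$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ therefore gives, with sums over the phase,

$$\sum_t\Big(\sum_aq_{t,a}\hat\ell_{t,a}-\hat\ell_{t,\pi(x_t)}\Big)\le\frac{d(\pi)}\eta+\frac\eta2\sum_t\sum_aq_{t,a}\hat\ell_{t,a}^2.$$

Whether task $t$ belongs to the phase is determined before $a_t$ is drawn. The estimates are conditionally unbiased wherever $q_{t,a}>0$, and the last inner sum has conditional mean at most $K$. Let $L_k$ be the expected regret of $\pi$ on the tasks of phase $k$. Taking expectations gives

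$$G_k\le L_k+h_k+\kappa y_k,\qquad h_k=\frac{KT\,d(\pi)}{\kappa R_k}.\tag{5}$$

Put $\rho=\sqrt{KT\,d(\pi)/\kappa}$ and $L=\sum_kL_k=\mathbb E\,\mathrm{Reg}(\pi)$. If $\rho>T$, the first rollouts have regret at most $\rho$, and (4) finishes the proof. Otherwise, let $j$ be the first phase with $R_j\ge\rho$. Then

$$R_j\le R_0+2\rho,\qquad\sum_{k\ge j}h_k\le2\rho,\qquad\sum_{k<j}G_k\le168R_j.$$

Combining (3) and (5) gives $y_{k+1}\le y_k/2+\tfrac25(L_k+h_k)$. Summing over $k\ge j$ yields

$$\sum_{k\ge j}y_k\le2R_j+L+2\rho.$$

Substituting into (5),

$$\sum_{k\ge j}G_k\le(1+\kappa)L+2R_j+4\rho.$$

Adding the earlier phases and (4) proves Theorem 1(a). □

### B.3 ARBITRARY LEARNERS

Replace each nonterminal phase by a *sweep*, which runs a fresh copy of each of the $m$ learners in turn until an alarm. Each copy sees only its own rollouts. The terminal phase runs any learner. Let $s_k$ now be the probability of reaching sweep $k$.

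The budget and depth calculations are unchanged. The first inequality in (3) applies to each run, and the bound (4) grows by a factor of at most $m$. Hence the expected regret is $O(m\sum_ky_k+mR_0)$.

Tasks are i.i.d. and gaps are nonnegative. So, given that it starts, an interrupted run of the best learner has expected regret at most $R^*$. A sweep is completed only if this run raises an alarm. Lemma 1 gives

$$s_{k+1}\le s_k\,\frac{4R^*+R_k}{20R_k}.$$

Thus $y_{k+1}\le y_k/2$ once $R_k\ge R^*$, and $\sum_ky_k\lesssim R_0+R^*$. This proves Theorem 1(b). □

### B.4 SCORING SELECTORS ON ALL ROLLOUTS

Run the learner of Theorem 1(a) with $\kappa=1$ and $B=T$. In addition, on each task independently with probability $1/T$, make $T$ further rollouts using a $K$-armed bandit algorithm with expected regret $O(\sqrt{KT})$ (Audibert & Bubeck, 2009). The budget is $2T$, and

$$\mathbb E\,\mathrm{Reg}\le2\,\mathbb E\,\mathrm{Reg}(\pi)+C\sqrt{KT\,d(\pi)}.$$

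The selector has expected regret $\mathbb E\,\mathrm{Reg}(\pi)$ on the first rollouts, the same amount on the added rollouts, and a nonnegative amount on the probes. Subtracting proves Corollary 1. □

## C WHY SHALLOW REPEATS SUFFICE FOR PROBABILITY MODELS

We use Lemma 3 of Foster & Rakhlin (2020). Given $f\in[0,1]^K$ and $\beta>0$, let $b$ maximize $f$. Set $q_a=1/(K+\beta(f_b-f_a))$ for $a\ne b$, and put the remaining probability on $b$. Then, for every $p\in[0,1]^K$,

$$\sum_aq_a(p^*-p_a)\le\frac{2K}\beta+\frac\beta4\sum_aq_a(f_a-p_a)^2.\tag{6}$$

**The learner.** Put $\varphi=B/(rT)$ and $D=T/\sqrt{Br}$. The condition $r^3\le B\le T$ gives $1\le1/\varphi\le D$. Start with $\widehat E_0=0$. On task $t$, draw $a_t$ from the distribution above, using $f_t$ and

$$\beta_t=\sqrt{\frac{KT}{D+(\widehat E_{t-1})_+}}.$$

Independently, with probability $\varphi$, run $a_t$ another $r-1$ times. In that case, use the $r$ outcomes to compute

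$$U_t=\frac1{r(r-1)}\sum_{i\ne j}(Y_i-f_{t,a_t})(Y_j-f_{t,a_t})$$

and set $\widehat E_t=\widehat E_{t-1}+U_t/\varphi$. Otherwise set $\widehat E_t=\widehat E_{t-1}$. The statistic is computed from a sum and a sum of squares. The budget is at most $B$, and repeats multiply the expected regret by $1+\varphi(r-1)\le2$.

**Accuracy of the estimate.** Let $e_t=(f_{t,a_t}-p_{t,a_t})^2$ and $E_t=\sum_{s\le t}e_s$. Given the task, prediction and setting, $U_t$ has mean $e_t$. With $\sigma^2\le1/4$ the outcome variance, its second moment is

$$e_t^2+\frac{4e_t\sigma^2}r+\frac{2\sigma^4}{r(r-1)}\le2e_t+r^{-2}.$$

So $\widehat E_t-E_t$ is a martingale. For $Z=\max_t|\widehat E_t-E_t|$, Doob's inequality gives

$$\mathbb EZ^2\le\frac4\varphi\Big(2\mathcal E+\frac T{r^2}\Big)\le8D\mathcal E+4D^2.\tag{7}$$

**Regret.** On every sample path,

$$\sum_tK/\beta_t\le\sqrt{KT(D+E_T+Z)}.$$

The tasks with $E_{t-1}\le2Z$ have total error at most $2Z+1$. On all other tasks, $D+\widehat E_{t-1}\ge1+E_{t-1}/2\ge E_t/2$. Since $\sum_te_t/\sqrt{E_t}\le2\sqrt{E_T}$,

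$$\sum_t\beta_te_t\le\sqrt{KT}\Big(\frac{2Z+1}{\sqrt D}+2\sqrt{2E_T}\Big).$$

By (7) and Jensen's inequality, both sums have expectation $O(\sqrt{KT(\mathcal E+D)})$. Summing (6) over tasks proves Theorem 2. □

## D LOWER BOUNDS ON THE REPEAT BUDGET

We compare three kinds of environment. In the first, the default is always best. In the second, another setting is sometimes better, unpredictably. In the third, one feature predicts when. Repeats are needed to distinguish the first two, and exploration is needed to distinguish the last two.

The use of many random features follows Marinov & Zimmert (2021). The two-point effects adapt Proposition 3 of Anonymous (2026), and the moment matching follows the approach of Juditsky & Nemirovski (2002).

### D.1 HIDING A USEFUL FEATURE

Number the settings $0,\dots,K-1$. Setting $0$ succeeds with probability $1/2$, and setting $a\ge1$ with probability $1/2+\delta_{t,a}$, where $|\delta_{t,a}|\le\lambda\le1/4$. The features $x_t\in\{0,1\}^M$ have independent Bernoulli$(1/4)$ coordinates. Tasks are i.i.d.

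The family contains the default $\pi_0\equiv0$, with length $1$. It also contains the selectors $\pi_{a,i}$, which choose $a$ if $x_i=1$ and $0$ otherwise. These have length $d=1+\log(KM)$.

Let $0<\Delta\le\lambda$. Let $\nu$ put mass $1/4$ at $\Delta$ and mass $3/4$ on a law $\nu_-$ supported in $[-\lambda,-\Delta]$. Let $\nu_0$ be another law on $[-\lambda,-\Delta]$. For a fixed setting $a\ge1$, define:

- $Q_0$: all effects are independent draws from $\nu_0$, independent of the features.
- $Q_*$: as in $Q_0$, except that $\delta_{t,a}$ has law $\nu$.
- $Q_i$, for $1\le i\le M$: as in $Q_0$, except that $\delta_{t,a}=\Delta$ when $x_{t,i}=1$, and $\delta_{t,a}$ has law $\nu_-$ otherwise.

The default is optimal on every task under $Q_0$, and $\pi_{a,i}$ is optimal on every task under $Q_i$. We use the same symbols for the laws of the learner's transcript.

**Lemma 2.** *Stop the learner by any rule based on its transcript. Let $L_i$ be the likelihood ratio of the stopped transcript under $Q_i$ relative to $Q_*$. If $\mathbb E_*L_i^2\le V$ for every $i$, then the stopped laws satisfy*

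$$\mathrm{TV}\Big(Q_*,\frac1M\sum_{i=1}^MQ_i\Big)\le\sqrt{TV/M}.$$

*One can take $V=e^{22\lambda^2N}$ if $a$ is run at most $N$ times, and $V=4^N$ if $a$ is run on at most $N$ tasks.*

*Proof.* On task $t$, the likelihood ratio is multiplied by a factor $\Lambda_+$ if $x_{t,i}=1$ and by $\Lambda_-$ otherwise. These factors are nonnegative, do not depend on $i$, and satisfy $\tfrac14\Lambda_++\tfrac34\Lambda_-=1$. The factor is thus $1+w_t(x_{t,i}-1/4)$, where $w_t=\Lambda_+-\Lambda_-$ and $|w_t|\le4$.

Let $L_{t,i}$ be the ratio after $t$ tasks. Its average over $i$ is a $Q_*$-martingale with increments

$$\frac{w_t}M\sum_iL_{t-1,i}(x_{t,i}-1/4).$$

The new features are independent of each other and of the past. So each increment has second moment at most $16\cdot\frac3{16}\cdot V/M$. The $\chi^2$ divergence is at most $3TV/M$, which proves the first claim.

For the first value of $V$, condition on all features and on the effects of the other settings. Both laws are then mixtures over sequences $(\delta_{t,a})_t$. By joint convexity of $\chi^2$, it suffices to compare two fixed sequences. Each rollout of $a$ then multiplies the squared likelihood ratio, in conditional expectation, by at most

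$$1+\frac{(2\lambda)^2}{3/16}\le e^{22\lambda^2}.$$

For the second value, $L_i\le4^N$ and $\mathbb E_*L_i=1$. □

We will use one consequence of low exploration. Suppose that, with $Q_i$-probability at least $0.85$, the learner runs $a$ on at most $T/20$ tasks. Each task with $x_{t,i}=1$ on which $a$ is not run costs at least $\Delta$. Therefore

$$\mathbb E_i\,\mathrm{Reg}\ge\Delta\Big(\frac T4-0.15\,T-\frac T{20}\Big)=\frac{\Delta T}{20}.\tag{8}$$

### D.2 FROM INDISTINGUISHABILITY TO OVERHEAD

Let $\theta\in(0,1/20]$ be a small constant depending only on $A$. Set

$$N=\frac{\theta T\Delta^2}{K\lambda^2}\le\frac T{20},\qquad M=\big\lceil400\,Te^{22\lambda^2N}\big\rceil.$$

Consider a learner with overhead $H$. Under $Q_0$, choose $a\ge1$ whose expected numbers of rollouts and of repeats are each at most three times the average over nondefault settings. Such a setting exists by Markov's inequality. If the budget is $B$, it receives at most $6B/K$ repeats in expectation.

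We claim that

$$\mathrm{TV}(Q_0,Q_*)\le\frac1{20}\quad\Longrightarrow\quad H+\sqrt{KT\log T}\ge c_A\frac{T\Delta^3}{\lambda^2}.\tag{9}$$

If $K\log T>\theta T\Delta^2$, this is immediate because $\Delta\le\lambda$. Otherwise,

$$d\lesssim\log T+\lambda^2N\lesssim\theta T\Delta^2/K.$$

Choose $\theta$ small enough that this implies $A\sqrt{KTd}\le\Delta T/40$. There are two cases.

First, suppose $a$ receives more than $N/20$ rollouts in expectation under $Q_0$. The nondefault settings then receive at least $KN/120$ in total, each costing at least $\Delta$. Hence

$$A\sqrt{KT}+H\ge\Delta KN/120,$$

which gives (9).

Second, suppose it receives at most $N/20$. Then it is run at most $N$ times with $Q_0$-probability at least $0.95$. Stop the learner just before it exceeds $N$ rollouts of $a$. By Lemma 2 and the hypothesis of (9), some $Q_i$ gives probability at least $0.85$ to never being stopped. Now (8) gives $H\ge\Delta T/40$, which again implies (9).

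### D.3 A LIMITED BUDGET

Let $\nu_-$ be the point mass at $-3\Delta$ and $\nu_0$ the point mass at $-2\Delta$, with $\lambda=3\Delta$. Under $Q_0$ and each $Q_i$, the success probabilities are functions of the features. As $a$ and $i$ vary, these functions form a family of probability models with the lengths given above.

The laws $\nu$ and $\nu_0$ have the same mean. So the first rollout of $a$ on a task has the same conditional law under $Q_0$ and $Q_*$. Every later rollout of $a$ on that task is a repeat, and its conditional success probabilities differ by at most $3\Delta$. The chain rule gives

$$\mathrm{KL}(Q_0\|Q_*)\lesssim\Delta^2B/K.$$

Take $\Delta=c\min\{1,\sqrt{K/B}\}$ with $c$ small. Pinsker's inequality and (9) prove Theorem 3(a). □

### D.4 LIMITED DEPTH WITH A CORRECT MODEL

Keep the same laws and take $\Delta=c(Br)^{-1/4}$. Since $r\le B$, we have $r\Delta^2\le1$.

On one task, let $\tau\le r$ be the number of rollouts of $a$. Let $S_j$ be the sum of the first $j$ outcomes, centered at their $Q_0$-mean. Under $Q_*$, these outcomes change the posterior log-odds of $\delta_{t,a}=\Delta$ by $\alpha S_j+\alpha'j$. Here $|\alpha|\lesssim\Delta$. Also $|\alpha'|\lesssim\Delta^2$, since $\alpha'$ is a difference of two Bernoulli divergences of that order.

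The predicted success probability therefore differs from its $Q_0$-value by $O(\Delta^2|S_j|+\Delta^3j)$. For $j\ge1$, rollout $j+1$ contributes $O(\Delta^4(S_j^2+r))$ to the divergence.

We have $S_j^2\le2+2(S_j-S_1)^2$. Doob's inequality and optional stopping give

$$\mathbb E_0\max_{1\le j\le\tau}(S_j-S_1)^2\le\mathbb E_0(\tau-1)_+.$$

So the task contributes $O(\Delta^4r\,\mathbb E_0(\tau-1)_+)$. Summing over tasks gives $\mathrm{KL}(Q_0\|Q_*)\lesssim\Delta^4rB$. For small $c$, Pinsker's inequality and (9) prove Theorem 3(b). □

### D.5 LIMITED DEPTH WITH A CORRECT SELECTOR

Set

$$s=\min\{r,\lceil\log(10T)\rceil\},\qquad h=\frac1{16\sqrt r},\qquad\Delta=\frac h{2s^2},\qquad\lambda=2h.$$

Take the nodes $z_j=\frac h2(\cos(j\pi/s)-1)\in[-h,0]$ for $0\le j\le s$. Let $v_j$ be the Lagrange weights for evaluation at $2\Delta$, so that $F(2\Delta)=\sum_jv_jF(z_j)$ for every polynomial $F$ of degree at most $s$.

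The weights sum to one, and $v_j$ has sign $(-1)^j$. Applying the identity to the rescaled Chebyshev polynomial $\mathsf T_s$ gives

$$\sum_j|v_j|=\mathsf T_s(1+2/s^2)\le\cosh2<4.$$

Let $W=\sum_j(v_j)_+\le4$, and write $[z]$ for a unit mass at $z$. The probability measures

$$\frac14\Big([2\Delta]+\sum_j(-v_j)_+[z_j]+(4-W)[0]\Big),\qquad\frac14\Big(\sum_j(v_j)_+[z_j]+(4-W)[0]\Big)$$

have equal moments through order $s$. Translate both by $-\Delta$ to obtain $\nu$ and $\nu_0$. They have the form required in Appendix D.1.

Encode $r$ outcomes as $y\in\{-1,1\}^r$. Their density relative to the uniform law is $\mathbb E_\delta\prod_j(1+2\delta y_j)$. By orthogonality of the monomials in $y$, the squared $L^2$ distance between the two densities is at most

$$4\sum_{k>s}\binom rk(2\lambda)^{2k}\le4\sum_{k>s}16^{-k}\le16^{-s}.$$

It is zero if $s=r$. Reveal all $r$ potential outcomes of $a$ on every task. This shows that $\mathrm{TV}(Q_0,Q_*)$ is zero if $s=r$, and at most $T4^{-s}/2\le1/20$ otherwise. Since $\Delta^3/\lambda^2=h/(32s^6)$, (9) proves Theorem 3(c). □

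### D.6 THE DEPENDENCE ON κ

We may assume $\kappa\le1/100$ and $A\le\kappa^{-1/2}$, since the claim is otherwise immediate. Take $K=2$ and the law $\nu$ of Appendix D.3, with

$$\Delta=1/12,\qquad N=5\kappa T\le T/20,\qquad M=\lceil400\,T4^N\rceil.$$

For large $T$, we have $d\lesssim\kappa T$.

Under $Q_*$, the default has expected regret $T\Delta/4$. Let $J$ be the number of tasks on which the learner runs setting $1$. The decision to run it for the first time on a task is independent of its effect on that task. As a first rollout, it costs $2\Delta$ more than the default in expectation. As a repeat, it adds at least $2\Delta$ in expectation. All other repeats have nonnegative regret. Therefore

$$2\Delta\,\mathbb E_*J\le\mathbb E_*\mathrm{Reg}-\mathbb E_*\mathrm{Reg}(\pi_0)\le\frac{\kappa T\Delta}4+A\sqrt{2T}.$$

For large $T$, this gives $\mathbb E_*J\le N/20$, so $Q_*(J\le N)\ge0.95$.

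Stop the learner just before $J$ exceeds $N$. By Lemma 2, some $Q_i$ gives probability at least $0.9$ to $J\le N$. Under $Q_i$, the selector $\pi_{1,i}$ has zero regret. So (8) gives

$$\frac{\Delta T}{20}\le A\sqrt{2Td}\lesssim AT\sqrt\kappa.$$

This proves Proposition 1. □
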